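# On the Sufficiency of Over-parameterization for Robust Interpolation with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The law of robustness says that a model with $m$ parameters that fits $n$ noisy samples in dimension $d$ has Lipschitz constant at least about $\sqrt{nd/m}$. It does not say whether training attains this bound. Bombari, Kiyani and Mondelli (2023) proved that a large class of random feature models stays non-robust even when $m\gg nd$, provided $n\ll d^{3/2}$. They asked whether this restriction can be relaxed.

We determine the worst-case Lipschitz constant of the minimum-norm random feature interpolator on the sphere, up to constant factors, for every polynomial sample size and every width $m\ge Cn$. On random labels it is $1+\sqrt{nd/m}+d^{(1-\Delta)/2}$, where $\Delta$ is the distance from $\log n/\log d$ to the nearest positive degree in the Hermite expansion of the activation. It follows that the exponent $3/2$ cannot be increased. With $m\asymp nd$, tanh features are $O(1)$-Lipschitz at $n=d^2$, and ReLU features are $O(1)$-Lipschitz at $n=d^3,d^5,\dots$ and at no other positive power of $d$. We also prove the corresponding laws for ensembles and for inner-product kernels.

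## 1 Introduction

Fitting noisy data smoothly takes more parameters than merely fitting them. Bubeck and Sellke (2021) showed that a model with $m$ polynomially bounded parameters that fits $n$ noisy samples in dimension $d$ has Lipschitz constant at least $\sqrt{nd/m}$, up to logarithms. So about $nd$ parameters are necessary for robustness.

Bombari et al. (2023) asked when over-parameterization is also sufficient. For random features with a smooth activation $\phi$ such that $\mathbb E\phi'(Z)\ne0$ for standard normal $Z$, they proved that the gradient at a test point has norm $\Omega(n^{1/6})$, even when $m\gg nd$. Their theorem assumes $n\log^3n=o(d^{3/2})$, and they left open whether this can be relaxed. It also leaves undetermined the true size of the gradient, the case $\mathbb E\phi'(Z)=0$, and the Lipschitz constant itself.

We answer these questions for inputs uniform on the sphere. Let $H$ be the set of positive degrees in the Hermite expansion of $\phi$. The minimum-norm interpolator $f$ of random labels satisfies

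$$
\operatorname{Lip}(f)\asymp 1+\sqrt{\frac{nd}{m}}+\sqrt{dV},\qquad V=\max_{\ell\in H}\min\Big\{\frac{n}{d^\ell},\frac{d^\ell}{n}\Big\}.\tag{1}
$$

The first term is the cost of placing a bump at each sample. The second is the fluctuation caused by sampling the features, and it matches the law of robustness. The third is the noise absorbed by polynomials of degree close to $\log n/\log d$. No width removes it, but it is bounded when $H$ has a gap at the right place.

We prove three results.

- Formula (1) holds for a class of activations that includes ReLU, with no logarithmic loss. It includes the critical sample sizes $n\asymp d^\ell$ and extends to linear targets.
- An ensemble of independently trained, sufficiently wide models obeys (1) with $m$ replaced by the total width. It can be robust even though its members are not.
- Inner-product kernels, including the two-layer ReLU neural tangent kernel, obey (1) with $m=\infty$.

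These results differ from earlier ones in two ways.

- The upper bound holds simultaneously at all inputs and in all directions. Bombari et al. study the gradient at a random input.
- Robustness is not a property of the activation alone. At width $nd$, the ReLU model has Lipschitz constant of order $\sqrt d$ at $n=d^2$, of order $1$ at $n=d^3$, and of order $\sqrt d$ again at $n=d^4$.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 outlines the arguments, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Related work

### 2.1 Robustness of Interpolation

**Laws of robustness.** Bubeck et al. (2021) conjectured a trade-off between width and Lipschitz constant for two-layer networks. Bubeck and Sellke (2021) proved a general lower bound and noted that hand-built bump functions nearly attain it. Shmalo (2026) removed the bound on the weights for two-layer piecewise-linear networks. These results concern what a class can represent, whereas we study the function that training selects.

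**Trained models.** Dohmatob (2021) used the Poincaré inequality to bound the root-mean-square gradient from below. He obtained the order $\sqrt n$, up to logarithms, for kernels with $n<d$ and for random features in the proportional regime. Simon et al. (2021) computed mean-square gradients of kernel regression from its spherical harmonic expansion. Our mean-square estimates use both devices. Bombari et al. (2023) also bound the test-point gradient of neural tangent models with even activation.

Hao et al. (2024) study ReLU features with $n\le d^{1/4}$ under shifts independent of the input. They separate the mean-square response into a part shared by independently drawn models and a part of order $1/m$ that ensembling reduces. Our proof uses this separation and bounds both parts uniformly over inputs and directions.

### 2.2 Kernels and Random Features in High Dimension

**Polynomial scaling.** Test errors for $n$ polynomial in $d$ are studied by Liang et al. (2020), Ghorbani et al. (2021), Mei et al. (2022) and Hu et al. (2024). The variance scale $V+n/m$ is familiar from this literature, as is the splitting of a kernel into low and high degrees. Our contribution is to show that this scale also determines the worst-case gradient.

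**Finite width.** Whitening the features and expressing the model as its kernel limit plus a residual appears in Dern et al. (2024). Separating a few large coordinates from many moderate ones is standard for multiplier processes; see Mendelson (2016). We avoid logarithms in the width by using the covariance theorem of Tikhomirov (2018).

## 3 Preliminary and Settings

**Notation.** $\mathbb S$ and $\mathbb B$ are the unit sphere and the unit ball of $\mathbb R^d$, and $\mathbb S$ carries the uniform probability measure. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $\gamma$ denotes a standard Gaussian vector independent of everything else. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on the activation or kernel and on the parameters $A,\sigma,\eta$ below.

### 3.1 Data Settings

The inputs $x_1,\dots,x_n$ are independent and uniform on $\mathbb S$, and they form the rows of $X$. The labels are $y_i=g(x_i)+\varepsilon_i$. The $\varepsilon_i$ are i.i.d., independent of $X$, with mean zero, variance $\sigma^2>0$ and $|\varepsilon_i|\le1$. Random signs with $g=0$ give the generic data of Bubeck et al. (2021).

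### 3.2 Model and Robustness Measurement

Draw $w_1,\dots,w_m\sim\mathcal N(0,I_d)$ independently of each other and of the data. The model is

$$
f(x)=\frac1m\sum_{j=1}^m\phi(w_j\cdot x)\,\phi(Xw_j)^\top K_m^{-1}y,\qquad K_m=\frac1m\sum_{j=1}^m\phi(Xw_j)\phi(Xw_j)^\top,\tag{2}
$$

with $\phi$ applied entrywise. This is the interpolator whose output weights have minimum norm. Gradient descent on those weights, started from zero, converges to it.

For a function $h$, let $\operatorname{Lip}(h)$ and $\operatorname{Lip}_{\mathbb B}(h)$ be its Euclidean Lipschitz constants on $\mathbb S$ and on $\mathbb B$. Let $\mathfrak S(h)$ be the $L^2(\mathbb S)$ norm of its spherical gradient and $\operatorname{Var}(h)$ its variance on $\mathbb S$. By the Poincaré inequality,

$$
(d-1)\operatorname{Var}(h)\le\mathfrak S(h)^2\le\operatorname{Lip}(h)^2.\tag{3}
$$

A target of unit variance therefore has Lipschitz constant at least $\sqrt{d-1}$. For this reason we measure the smoothness of $f-g$.

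### 3.3 Model Ensemble

Let $f_1,\dots,f_T$ be models (2) trained on the same data with independent features. Their ensemble is $f_{\rm ens}=T^{-1}\sum_tf_t$, and its total width is $p=Tm$.

## 4 Main Results

Expand $\phi=\sum_{\ell\ge0}a_\ell\,\mathrm{he}_\ell$ in the orthonormal Hermite polynomials, and put $H=\{\ell\ge1:a_\ell\ne0\}$. Define $V$ by (1). Equivalently, $V=d^{-\Delta}$ with $\Delta=\operatorname{dist}(\log n/\log d,\,H)$.

**Assumption 1 (activation).** The function $\phi$ is Lipschitz and not affine. Almost everywhere, $\phi'=\psi_1+\psi_2$, where $\psi_1$ has bounded variation and $\psi_2$ is bounded and Lipschitz.

Such a function is not a polynomial, so $H$ is infinite.

**Assumption 2 (target).** Either $g=0$, or $g(x)=\beta\cdot x$ with $\|\beta\|\le\sqrt d$. In the second case we also require $a_1\ne0$ and $n\ge d$.

**Example 1.** ReLU has $H=\{1,2,4,6,\dots\}$. For softplus, GELU and SiLU, $H$ is a subset of this set.

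**Example 2.** For $|t|$ and $\cos t$, we have $H=\{2,4,6,\dots\}$. For tanh, $H$ contains $1$ and consists of odd numbers. For $\sin t+\cos t$, it contains every positive integer.

**Theorem 1.** *Fix $A\ge1$ and $\eta\in(0,1)$, and let Assumptions 1 and 2 hold. There are constants $n_0$ and $C_*=C_*(\phi,A)$ with the following property. If $n_0\le n\le d^A$ and $m\ge C_*n$, then with probability at least $1-\eta$ the matrix $K_m$ is invertible and*

$$
\operatorname{Lip}(f-g)\asymp1+\sqrt{\frac{nd}m}+\sqrt{dV},\qquad
\mathfrak S(f-g)^2\asymp d\operatorname{Var}(f-g)\asymp\frac{nd}m+dV.
$$

*If $g=0$, the first relation also holds for $\operatorname{Lip}_{\mathbb B}(f)$.*

The proof is in Appendix C. The theorem tells us exactly when width gives robustness.

**Corollary 2.** *Let $g=0$, $m\ge C_*n$ and $n=\lfloor d^\tau\rfloor$, with $0<\tau\le A$ fixed and $d\to\infty$. The following hold in probability.*

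1. *$\operatorname{Lip}(f)$ is bounded if and only if $m=\Omega(nd)$ and $\operatorname{dist}(\tau,H)\ge1$. For ReLU, the second condition means $\tau\in\{3,5,7,\dots\}$.*
2. *For $\phi=\tanh$, $m=nd$ and $3/2<\tau\le2$,*
$$\sup_{x\in\mathbb B}\|\nabla f(x)\|\asymp d^{1-\tau/2}=o(n^{1/6}).$$
3. *There is a smooth activation, depending only on $A$, for which $\operatorname{Lip}(f)\asymp\sqrt{nd/m}$ for all $\tau\le A$ and $C_*n\le m\le nd$.*

Part 2 answers the question of Bombari et al. (2023). After rescaling the inputs, their sensitivity is $\|\nabla f(x)\|$ at $x\in\mathbb S$. The example satisfies every hypothesis of their Theorem 1 except the restriction on $n$, and it violates their conclusion. So $d^{3/2}$ cannot be replaced by any larger power of $d$. At $\tau=2$, even the qualitative conclusion of non-robustness fails.

That qualitative conclusion does extend when $H$ contains every positive integer. In that case Theorem 1 gives $\mathfrak S(f)\gtrsim d^{1/4}$ for all $\tau\ge1/2$ and all $m\ge C_*n$.

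The parameters need not be trained jointly.

**Theorem 3.** *In the setting of Theorem 1, let $1\le T\le\min\{m/n,\sqrt n\}$. Then its conclusions hold for $f_{\rm ens}$, with $m$ replaced by $p=Tm$ in the bounds.*

For example, take ReLU, $n=d^3$, $T=\lfloor\sqrt d\rfloor$ and $m=nT$. A single member has Lipschitz constant of order $d^{1/4}$, while the ensemble is $O(1)$-Lipschitz.

**Theorem 4.** *Let $\kappa(t)=\sum_{\ell\ge0}\kappa_\ell t^\ell$ have nonnegative summable coefficients, infinitely many of them nonzero. Suppose $\sup_{|t|<1}\sqrt{1-t^2}\,|\kappa'(t)|<\infty$. Define $V$ using $H=\{\ell\ge1:\kappa_\ell>0\}$. Let $g=0$ and $n_0\le n\le d^A$, with $n_0$ a sufficiently large constant. With probability at least $1-\eta$, the minimum-norm interpolator $f_\infty$ for the kernel $\kappa(x\cdot x')$ satisfies*

$$\operatorname{Lip}(f_\infty)\asymp1+\sqrt{dV},\qquad\mathfrak S(f_\infty)\asymp\sqrt{dV}.$$

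This covers the Gaussian and Laplace kernels and the two-layer ReLU neural tangent kernel. The proof is in Appendix B.

**Remark 1.** Theorem 1 gives $\operatorname{Lip}(f-g)^2\asymp1+d\operatorname{Var}(f-g)$. By (3), the error of the trained model is as smooth as its variance and the interpolation constraints allow.

**Remark 2.** When $nd/m+dV\ge1$, the maximum and the root mean square of the spherical gradient of $f-g$ have the same order. The gradient then has that order on a constant fraction of the sphere.

## 5 Overview of Proof Technique

For random features, set $\kappa_\ell=a_\ell^2$. Then $\kappa(x\cdot x')=\mathbb E_w\phi(w\cdot x)\phi(w\cdot x')$ on $\mathbb S$. This kernel satisfies the hypotheses of Theorem 4, because $\kappa'(1)=\mathbb E\phi'(Z)^2<\infty$.

Fix an even integer $L\ge12A$ such that $H$ meets $(A,L]$. Then $n/d^L\le V$, and the maximum defining $V$ is attained at a degree at most $L$. Throughout, $n_0$ is large, and hence so is $d$.

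Let $Y_j(x)\in\mathbb R^{N_j}$ list an orthonormal basis of the spherical harmonics of degree $j$, with $Y_1(x)=\sqrt d\,x$. Define $Q_j$ by $Y_j(x)\cdot Y_j(x')=N_jQ_j(x\cdot x')$, and write $t^\ell=\sum_jc_{\ell j}Q_j(t)$. Then

$$
\kappa=\sum_{j=0}^Lb_jQ_j+\kappa_>,\qquad b_j=\sum_{\ell\le L}\kappa_\ell c_{\ell j},\qquad\kappa_>(t)=\sum_{\ell>L}\kappa_\ell t^\ell.
$$

The full coefficient of $Q_j$ in $\kappa$ is $\bar b_j=\sum_{\ell\ge0}\kappa_\ell c_{\ell j}\ge b_j$.

Let $K,\mathbf Q_j,K_>$ be the matrices obtained by applying $\kappa,Q_j,\kappa_>$ to the entries of $XX^\top$. Let $\mathbf Y_j$ have rows $Y_j(x_i)$. For a large constant $C_0$, let $J\ge0$ be the largest integer with $C_0d^J\le n$. Put

$$
\mathbf Y=[\mathbf Y_0,\dots,\mathbf Y_J],\qquad N=\sum_{j\le J}N_j,\qquad K_{\rm lo}=\sum_{j\le J}b_j\mathbf Q_j,\qquad K_{\rm hi}=K-K_{\rm lo}.
$$

### 5.1 Technical Lemmas

These lemmas are proved in Appendix D. Their constants do not depend on $\sigma$ or $\eta$. The published results we use are collected as Facts 1–5 in Appendix E.

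**Lemma 1 (splitting).** *Let $G$ be an $M\times d$ standard Gaussian matrix and let $q\ge2$. There is a function $\Lambda$ of $G$ with $\mathbb E\Lambda\le C_q$ and variance at most $1/d$ such that, for every $v\in\mathbb S$,*

$$Gv=s+s',\qquad\|s\|_2\le\Lambda\sqrt d,\qquad\|s'\|_q\le\Lambda M^{1/q}$$

*for some vectors $s,s'$.*

**Lemma 2 (design).** *With probability tending to one as $d\to\infty$, the following hold.*

1. *For $i\ne k$, $|x_i\cdot x_k|\le\rho:=C\sqrt{\log d/d}$. Moreover $\rho^L\le n^{-4}$.*
2. *For all $x\in\mathbb S$ and $2\le j\le L$, each of the vectors $(|x\cdot x_i|^j)_i$ and $(Q_j(x\cdot x_i))_i$ can be written as $s+s'$ with $\|s\|_1\lesssim1$ and $\|s'\|_2\lesssim\sqrt{n/d^j}$. In particular, $\sum_i|x\cdot x_i|^L\lesssim1$.*
3. *$\mathbf Y^\top\mathbf Y\succeq\frac n2I$, and $\|\mathbf Q_j\|\lesssim1+n/d^j$ for $1\le j\le L$. For $J<j\le L$, $N\|\mathbf Q_j\|\le n/2$.*
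4. *$\|K_>-\kappa_>(1)I\|\lesssim n^{-3}$, $\|K^{-1}\|\lesssim1$ and $\|K_{\rm hi}\|\lesssim1$.*

In the next two lemmas, $X$ is a fixed design with these properties. Define

$$z(w)=K^{-1/2}\phi(Xw),\qquad\zeta(x)=\mathbb E_w[\phi(w\cdot x)z(w)],$$

so that $\mathbb E_wzz^\top=I$.

**Lemma 3 (moments).** *For all $u\in\mathbb R^n$, $\mathbb E_w(z(w)\cdot u)^6\lesssim\|u\|^6$.*

**Lemma 4 (uniform gradient bounds).** *For $M\ge1$ independent weights, define*

$$(Fu)(x)=\frac1M\sum_{j=1}^M\phi(w_j\cdot x)\,z(w_j)\cdot u-\zeta(x)\cdot u.$$

*Then $\mathbb E\operatorname{Lip}_{\mathbb B}(F\gamma)\lesssim\sqrt{nd/M}$ and $\mathbb E\operatorname{Lip}_{\mathbb B}(\zeta\cdot\gamma)\lesssim\sqrt d$.*

### 5.2 Proof Sketch for Theorems 1, 3 and 4

**Step 1: the kernel limit.** Each harmonic component of the interpolator is a linear function of the noise. A union bound over a net multiplies its pointwise standard deviation by $\sqrt d$. This is too costly for the few samples close to the evaluation point. We bound their contribution in $\ell_1$ instead, after bounding the dual coefficients in $\ell_\infty$.

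**Step 2: finite width.** The difference from the kernel limit is a centered sum over neurons, applied to a vector that depends on all the neurons. Gaussian comparison replaces that vector by an independent Gaussian one. Lemma 4 then gives $\sqrt{nd/p}$.

**Step 3: lower bounds.** One harmonic degree carries variance of order $V$. A dimension count forces variance at least of order $n/p$. Inequality (3) turns these into gradient bounds.

## 6 Conclusion

For $m\ge C_*n$, a random feature interpolator follows the law of robustness until its width reaches $nd^{\min\{1,\Delta\}}$. Beyond that point its Lipschitz constant no longer changes in order. Width $nd$ gives robustness exactly when the sample size falls in a sufficiently wide gap of the Hermite expansion.

Our results assume uniform inputs, bounded noise and a zero or linear target. Within its range of $n$, the lower bound of Bombari et al. allows more general data. We do not treat widths below $C_*n$ or ensembles outside the range of Theorem 3.

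## Appendix A. Details on the Examples and Corollary 2

The derivatives of ReLU and $|t|$ have bounded variation. In the other examples the derivative is bounded and Lipschitz.

Gaussian integration by parts gives $a_\ell=\mathbb E\phi^{(\ell)}(Z)/\sqrt{\ell!}$, with distributional derivatives. For $|t|$ and $\ell\ge2$, this is a nonzero multiple of $\mathrm{he}_{\ell-2}(0)$, which is nonzero exactly when $\ell$ is even. The same formula handles sine and cosine. ReLU equals $(t+|t|)/2$. Softplus, GELU and SiLU equal $t/2$ plus an even function. Finally, tanh is odd and increasing.

In Corollary 2 we have $V\asymp d^{-\operatorname{dist}(\tau,H)}$, which gives part 1. In part 2, $\operatorname{dist}(\tau,H)=\tau-1$, and $1-\tau/2<\tau/6$ exactly when $\tau>3/2$. For part 3, choose a nonzero smooth compactly supported $\phi$ with $a_1=\dots=a_{\lceil A\rceil}=0$. One exists because these are finitely many linear conditions. Then $\operatorname{dist}(\tau,H)\ge1$ for all $\tau\le A$. ∎

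## Appendix B. Proof for Theorem 4

Fix a design as in Lemma 2. Expectations in this appendix are over $\varepsilon$. Put $\Gamma=1+\sqrt{dV}$ and $\alpha=K^{-1}\varepsilon$. On $\mathbb S$, the interpolator of the noise is

$$f^\varepsilon(x)=\sum_i\alpha_i\kappa(x\cdot x_i)=\sum_{j=0}^Lf^{(j)}(x)+f^>(x),$$

where $f^>(x)=\sum_i\alpha_i\kappa_>(x\cdot x_i)$ and

$$f^{(j)}(x)=b_j\sum_i\alpha_iQ_j(x\cdot x_i)=\varepsilon^\top B_jY_j(x),\qquad B_j=\frac{b_j}{N_j}K^{-1}\mathbf Y_j.$$

### B.1 Two kinds of degrees

Let $U_0,\dots,U_J$ be the column blocks of $\mathbf Y(\mathbf Y^\top\mathbf Y)^{-1}$. Then $\|U_j\|^2\le2/n$ and $\mathbf Y_j^\top U_j=I$, while $\mathbf Y_k^\top U_j=0$ for $k\le J$, $k\ne j$. Hence $K_{\rm lo}U_j=(b_j/N_j)\mathbf Y_j$, and

$$B_j=U_j-K^{-1}K_{\rm hi}U_j,\qquad\|B_j\|^2\lesssim1/n\qquad(j\le J).\tag{4}$$

For $1\le j\le L$ we claim that

$$\min\{d^j/n,\ b_j^2n/d^j\}\lesssim V.$$

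This is clear if $b_j=0$. Otherwise let $\ell$ be the smallest element of $H$ with $\ell\ge j$ and $\ell\equiv j\pmod2$. Fact 1 gives $b_j^2\lesssim d^{j-\ell}$, so the minimum is $\lesssim\min\{d^\ell/n,n/d^\ell\}\le V$.

Call a degree $j\le L$ *fitted* if $j=0$, or if $j\le J$ and $d^j/n\le b_j^2n/d^j$. Call it *unfitted* otherwise. When $j>J$ we have $n<C_0d^j$, so $b_j^2n/d^j\lesssim d^j/n$. The claim therefore gives

$$d^j/n\lesssim V\ \text{ for fitted }j\ge1,\qquad b_j^2n/d^j\lesssim V\ \text{ for unfitted }j.\tag{5}$$

### B.2 Upper bounds

**Mean squares.** We have $\mathbb E\|f^{(j)}\|_{L^2}^2=\sigma^2\|B_j\|_F^2$. For fitted $j$ this is $\lesssim N_j/n$ by (4). For every $j$ it is $\lesssim b_j^2n/N_j$, since $\|\mathbf Y_j\|_F^2=nN_j$. Thus

$$\mathbb E\|f^{(0)}\|_{L^2}^2\lesssim1/n,\qquad\mathbb E\|f^{(j)}\|_{L^2}^2\lesssim V\quad(1\le j\le L).\tag{6}$$

The spherical gradient of $x\mapsto\kappa_>(x\cdot x_i)$ has norm

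$$\sqrt{1-t^2}\,|\kappa_>'(t)|\lesssim|t|^L,\qquad t=x\cdot x_i.\tag{7}$$

For $|t|\le1/2$ this follows from the power series. For $|t|>1/2$ it follows from $|\kappa_>'(t)|\le\kappa'(|t|)$ and the hypothesis on $\kappa'$.

Since $\|\mathbb E\alpha\alpha^\top\|\lesssim1$, (7) gives

$$\mathbb E\mathfrak S(f^>)^2\lesssim\sum_i\int_{\mathbb S}(x\cdot x_i)^{2L}dx\lesssim n/d^L\le V.$$

Also $\mathfrak S(f^{(j)})^2=j(j+d-2)\|f^{(j)}\|_{L^2}^2$. Together with (6), this yields

$$\mathbb E\mathfrak S(f^\varepsilon)^2\lesssim dV.\tag{8}$$

**Dual coefficients.** Let $\lambda=\kappa_>(1)+\sum_{j\text{ unfitted}}b_j$, so that $\lambda\asymp1$. For a coordinate vector $e_i$, expanding $K^{-1}(K-\lambda I)e_i$ gives

$$
e_i-\lambda K^{-1}e_i=\sum_{j\text{ fitted}}B_jY_j(x_i)+K^{-1}\Big[\sum_{j\text{ unfitted}}b_j(\mathbf Q_j-I)+K_>-\kappa_>(1)I\Big]e_i.
$$

The matrix $\mathbf Q_j-I$ has zero diagonal, and its other entries are $O(\rho^j)$ by Fact 1. By (4), (5) and Lemma 2(4), the displayed vector has squared norm $\lesssim1/n+V\log^Ld$. Its inner product with $\varepsilon$ is $\varepsilon_i-\lambda\alpha_i$. The sub-Gaussian maximal inequality and $|\varepsilon_i|\le1$ give

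$$\mathbb E\|\alpha\|_\infty\lesssim1+\sqrt{(1/n+V\log^Ld)\log n}\lesssim\Gamma.\tag{9}$$

**Supremum norms.** We show that

$$\mathbb E\|f^{(j)}\|_\infty\lesssim\Gamma\qquad(0\le j\le L).\tag{10}$$

For $j=0,1$ this follows from (6), because $f^{(0)}$ is constant and $\|f^{(1)}\|_\infty=\sqrt d\,\|f^{(1)}\|_{L^2}$. For $j\ge2$, Fact 1 reduces the supremum to a maximum over $e^{Cd}$ fixed points.

If $j$ is fitted, then $\|B_jY_j(x)\|^2\lesssim N_j/n\lesssim V$ at every point. The expected maximum is therefore $\lesssim\sqrt{dV}$.

If $j$ is unfitted, split $(Q_j(x\cdot x_i))_i=s+s'$ as in Lemma 2(2). The splitting does not depend on $\varepsilon$, and

$$|f^{(j)}(x)|\lesssim\|\alpha\|_\infty+|\varepsilon\cdot b_jK^{-1}s'|,\qquad\|b_jK^{-1}s'\|^2\lesssim b_j^2n/d^j\lesssim V.$$

The maximal inequality and (9) complete the proof of (10).

Fact 1 gives $\operatorname{Lip}(f^{(j)})\lesssim\|f^{(j)}\|_\infty$. The function $f^>$ is continuous, and it is smooth away from the points $\pm x_i$. So (7) and Lemma 2(2) give $\operatorname{Lip}(f^>)\lesssim\|\alpha\|_\infty$. Hence

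$$\mathbb E\operatorname{Lip}(f^\varepsilon)\lesssim\Gamma.\tag{11}$$

### B.3 Lower bounds

Let $h_0\in L^2(\mathbb S)$ be any function that does not depend on $\varepsilon$. We show that

$$\operatorname{Var}(f^\varepsilon+h_0)\gtrsim V\quad\text{with probability at least }1-C/\min\{n,d\}.\tag{12}$$

Let $\ell\le L$ attain the maximum defining $V$, so that $b_\ell\asymp1$. Put $\nu=\min\{n,d^\ell\}$ and $\mu=\max\{n,d^\ell\}$. Then $V=\nu/\mu$.

First, $\|B_\ell\|^2\lesssim1/\mu$. For $\ell\le J$ this is (4). For $\ell>J$ it follows from $\|B_\ell\|^2\lesssim\|\mathbf Q_\ell\|/N_\ell$ and $n<C_0d^\ell$.

Next, for any nonzero $n\times N_\ell$ matrix $M$, Cauchy–Schwarz gives

$$\operatorname{tr}(\mathbf Y_\ell^\top B_\ell)\ge\frac{b_\ell}{N_\ell}\cdot\frac{(\operatorname{tr}M^\top\mathbf Y_\ell)^2}{\operatorname{tr}M^\top KM}.$$

We choose $M$ according to the degree.

- If $\ell\le J$, take $M=U_\ell$. Then $\operatorname{tr}M^\top\mathbf Y_\ell=N_\ell$, and $\operatorname{tr}M^\top KM\le b_\ell+2\|K_{\rm hi}\|N_\ell/n\lesssim1$.
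- If $\ell>J$, take $M=P\mathbf Y_\ell$, where $P$ projects orthogonally to the columns of $\mathbf Y$. Then $K_{\rm lo}M=0$, so $\operatorname{tr}M^\top KM\lesssim\|M\|_F^2$. Moreover,
$$\operatorname{tr}M^\top\mathbf Y_\ell=\|M\|_F^2=N_\ell\operatorname{tr}(P\mathbf Q_\ell)\ge N_\ell(n-N\|\mathbf Q_\ell\|)\ge nN_\ell/2.$$

In both cases $\operatorname{tr}(\mathbf Y_\ell^\top B_\ell)\gtrsim\nu$. Another application of Cauchy–Schwarz gives $\|B_\ell\|_F^2\gtrsim\nu^2/(nN_\ell)\asymp V$.

The degree-$\ell$ coefficient vector of $f^\varepsilon+h_0$ is $(\bar b_\ell/b_\ell)B_\ell^\top\varepsilon+v_0$, where $v_0$ is fixed. Let $\Pi$ project orthogonally to $v_0$, and put $S=B_\ell\Pi B_\ell^\top$. Then

$$\operatorname{Var}(f^\varepsilon+h_0)\ge\varepsilon^\top S\varepsilon,\qquad\|S\|\lesssim V/\nu,\qquad\operatorname{tr}S\ge\|B_\ell\|_F^2-\|B_\ell\|^2\gtrsim V.$$

The quadratic form has mean $\sigma^2\operatorname{tr}S$ and variance at most $2\|S\|_F^2\le2\|S\|\operatorname{tr}S$. Chebyshev's inequality proves (12).

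Finally, let $\tilde\varepsilon$ be $\varepsilon$ with its empirical mean subtracted. With probability $1-O(1/n)$,

$$\|\tilde\varepsilon\|^2\ge\sigma^2n/2.\tag{13}$$

On this event two noise values differ by at least $\sigma/\sqrt2$. So every function that interpolates $\varepsilon$ has Lipschitz constant $\gtrsim1$.

The upper bounds of Theorem 4 follow from (8), (11) and Markov's inequality. The lower bounds follow from (3), (12) and (13). ∎

## Appendix C. Proof for Theorems 1 and 3

Theorem 1 is the case $T=1$, so we treat the ensemble. We work on the event of Lemma 2. Put $u=K^{-1/2}y$ and $f_\infty(x)=\zeta(x)\cdot u$ for $x\in\mathbb B$. On $\mathbb S$ this is the kernel interpolator. By linearity in $y$, it splits as $f_\infty=f^\varepsilon+f^g$.

### C.1 The noise term on the ball

We extend (11) to

$$\mathbb E_\varepsilon\operatorname{Lip}_{\mathbb B}(f^\varepsilon)\lesssim\Gamma.\tag{14}$$

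Here $f^\varepsilon(x)=\sum_i\alpha_i\mathbb E_w[\phi(w\cdot x_i)\phi(w\cdot x)]$. By integration along segments, it suffices to bound

$$\sum_i\alpha_i\mathbb E_w[\phi(w\cdot x_i)\chi(w)],\qquad\chi(w)=\phi'(w\cdot x)(w\cdot v),$$

uniformly in $x\in\mathbb B$ and $v\in\mathbb S$. The function $\chi$ has bounded $L^2$ norm and depends only on the projection of $w$ onto a plane $\mathcal P$. Write $\phi=\sum_{\ell\le L}a_\ell\mathrm{he}_\ell+\phi_>$.

By Fact 2, degree $\ell$ contributes $a_\ell\langle\chi_\ell,\sum_i\alpha_ix_i^{\otimes\ell}\rangle$, where $\chi_\ell$ is a symmetric tensor over $\mathcal P$ of bounded norm. All norms on symmetric $\ell$-tensors over $\mathbb R^2$ are equivalent. So if $a_\ell\ne0$, the contribution is at most a constant times

$$\sup_{e\in\mathbb S}\Big|a_\ell^2\sum_i\alpha_i(e\cdot x_i)^\ell\Big|=\Big\|\sum_{j:\,c_{\ell j}>0}\frac{a_\ell^2c_{\ell j}}{b_j}f^{(j)}\Big\|_\infty\le\sum_{j\le L}\|f^{(j)}\|_\infty.$$

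Let $r_i$ be the norm of the projection of $x_i$ onto $\mathcal P$. By Fact 2, the contribution of $\phi_>$ is $\lesssim\|\alpha\|_\infty\sum_ir_i^L$. Lemma 2(2), applied to an orthonormal basis of $\mathcal P$, gives $\sum_ir_i^L\lesssim1$. Now (9) and (10) imply (14).

### C.2 The target

We show that

$$\operatorname{Lip}(f^g-g)\lesssim\sqrt{dV}.\tag{15}$$

Only the case $g(x)=\beta\cdot x$ needs proof. Here $V\ge d/n$ by Assumption 2.

Let $\mathcal K$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathbb S$, and let $k_x(x')=\kappa(x\cdot x')$. We have

$$\|k_x-k_{x'}\|_{\mathcal K}^2=\mathbb E_w(\phi(w\cdot x)-\phi(w\cdot x'))^2\lesssim\|x-x'\|^2,$$

so $\operatorname{Lip}(h)\lesssim\|h\|_{\mathcal K}$ for all $h\in\mathcal K$. Also $\|g\|_{\mathcal K}^2=\|\beta\|^2/\bar b_1$, and $f^g$ is the orthogonal projection of $g$ onto the span of the $k_{x_i}$.

If $J=0$, then $n<C_0d$, so $\|f^g-g\|_{\mathcal K}^2\lesssim d\lesssim dV$.

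If $J\ge1$, put $c=\sqrt d\,U_1\beta/\bar b_1$. Then $X^\top c=\beta/\bar b_1$ and $c^\top K_{\rm lo}c=b_1\|\beta\|^2/\bar b_1^2$. Since $b_1\le\bar b_1$,

$$\|f^g-g\|_{\mathcal K}^2\le c^\top Kc-2c^\top X\beta+\frac{\|\beta\|^2}{\bar b_1}\le c^\top K_{\rm hi}c\lesssim\frac{d^2}n\le dV.$$

This proves (15).

### C.3 The finite-width term

We show that, with probability at least $1-\eta/2$, all members are well defined and

$$\operatorname{Lip}_{\mathbb B}(f_{\rm ens}-f_\infty)\lesssim\sqrt{nd/p}.\tag{16}$$

**Whitened Gram matrices.** Let $w_{tj}$ be the weights of member $t$, and put

$$z_{tj}=z(w_{tj}),\qquad\Sigma_t=\frac1m\sum_jz_{tj}z_{tj}^\top,\qquad D_t=\Sigma_t-I.$$

A bar denotes the average over $t$.

We have $\|z(w)\|^2\lesssim n+\|Xw\|^2$ and $\|X\|^2=\|\mathbf Q_1\|\lesssim1+n/d$. Apply Gaussian concentration and a union bound over the $p\le m^2$ weights. With probability at least $1-1/m$,

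$$\max_{t,j}\|z_{tj}\|^2\lesssim n+(1+n/d)\log m\lesssim\sqrt{nm}.$$

The last step uses $\log m/\sqrt m\le\log n/\sqrt n$ and $\log n\lesssim\min\{n,d\}$.

By Lemma 3, Fact 3 applies to each member and to the pooled sample of $p$ weights. Except with probability $(T+1)/n+1/m$, which is $O(n^{-1/2})$,

$$\max_t\|D_t\|\le C\sqrt{n/m}\le\tfrac12,\qquad\|\bar D\|\le C\sqrt{n/p}.\tag{17}$$

This fixes $C_*$. On this event every Gram matrix $K^{1/2}\Sigma_tK^{1/2}$ is invertible.

**Residual identity.** Let $F_t$ be the operator of Lemma 4 for member $t$, and define

$$(R_tv)(x)=(F_tv)(x)-\zeta(x)\cdot D_tv=\frac1m\sum_j\phi(w_{tj}\cdot x)\,z_{tj}\cdot v-\zeta(x)\cdot\Sigma_tv.$$

By (2), $f_t-f_\infty=R_t\Sigma_t^{-1}u$. Since $\Sigma_t^{-1}=I-D_t\Sigma_t^{-1}$,

$$f_{\rm ens}-f_\infty=\bar Ru-\frac1T\sum_tR_tD_t\Sigma_t^{-1}u.\tag{18}$$

**Gaussian comparison.** Rotating $\beta$, the inputs and the weights together leaves the Gram matrices and the left side of (16) unchanged. So in proving (16) we may give $\beta$ a uniformly random direction, independent of everything else.

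We have $\|K^{-1/2}\|\lesssim1$. When $g\ne0$, we also have $\|K^{-1/2}X\|\le1/|a_1|$, because $K\succeq a_1^2XX^\top$. Condition on $X$ and the weights. For every $n\times n$ matrix $M$ and every seminorm $\|\cdot\|_*$, Fact 4 gives

$$\mathbb E_{\beta,\varepsilon}\|Mu\|_*\lesssim\|M\|\,\mathbb E_\gamma\|\gamma\|_*.\tag{19}$$

Fact 4 also gives

$$\mathbb E_\gamma\operatorname{Lip}_{\mathbb B}(R_t\gamma)\le\mathbb E_\gamma\operatorname{Lip}_{\mathbb B}(F_t\gamma)+\|D_t\|\,\mathbb E_\gamma\operatorname{Lip}_{\mathbb B}(\zeta\cdot\gamma).$$

The same inequality holds for $\bar R,\bar F,\bar D$, and $\bar F$ is the operator of Lemma 4 with $p$ weights. Let $\mathcal G$ be the event (17), which does not involve $\beta$ or $\varepsilon$. Lemma 4 yields

$$\mathbb E[1_{\mathcal G}\operatorname{Lip}_{\mathbb B}(R_t\gamma)]\lesssim\sqrt{nd/m},\qquad\mathbb E[1_{\mathcal G}\operatorname{Lip}_{\mathbb B}(\bar R\gamma)]\lesssim\sqrt{nd/p}.$$

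Apply (19) to each term of (18), using the seminorms $v\mapsto\operatorname{Lip}_{\mathbb B}(\bar Rv)$ and $v\mapsto\operatorname{Lip}_{\mathbb B}(R_tv)$. We obtain

$$\mathbb E[1_{\mathcal G}\operatorname{Lip}_{\mathbb B}(f_{\rm ens}-f_\infty)]\lesssim\sqrt{\frac{nd}p}+\sqrt{\frac nm}\sqrt{\frac{nd}m}\lesssim\sqrt{\frac{nd}p},$$

because $n/m\le1/T$. Markov's inequality proves (16).

### C.4 Completion

From now on $\beta$ is fixed again. Write

$$h:=f_{\rm ens}-g=f^\varepsilon+(f^g-g)+(f_{\rm ens}-f_\infty).$$

All the upper bounds follow from (3), (8), (14), (15), (16) and Markov's inequality.

For the lower bounds, note that $h(x_i)=\varepsilon_i$. Thus $\operatorname{Lip}(h)\gtrsim1$ on the event (13).

Next we use a dimension count, of the kind in Ghosh and Belkin (2023). Condition on the weights. Subtract their means on $\mathbb S$ from $g$ and from the $p$ features, and let $\Psi(x)$ list an orthonormal basis of the span of the resulting functions. Since $\sum_i\tilde\varepsilon_i=0$,

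$$\|\tilde\varepsilon\|^2=\sum_i\tilde\varepsilon_ih(x_i)\le\sqrt{\operatorname{Var}(h)}\ \Big\|\sum_i\tilde\varepsilon_i\Psi(x_i)\Big\|.$$

Under the unconditioned law of the data, the vectors $\Psi(x_i)$ are independent, centered and independent of $\varepsilon$. So the last norm has second moment at most $n(p+1)$. By Markov's inequality and (13),

$$\sqrt{\operatorname{Var}(h)}\ge c\sqrt{n/p}.$$

On the other hand, (12) with $h_0=f^g-g$, together with (16) and (3), gives

$$\sqrt{\operatorname{Var}(h)}\ge c\sqrt V-C\sqrt{n/p}.$$

The two inequalities imply $\operatorname{Var}(h)\gtrsim V+n/p$, and (3) gives the remaining lower bounds. Finitely many events were used. Their total failure probability is at most $\eta$ once $n_0$ and the constants in Markov's inequality are large enough. ∎

## Appendix D. Auxiliary Lemmas

**Proof of Lemma 1.** Define a norm on $\mathbb R^M$ by

$$\|r\|_*=\min\big\{d^{-1/2}\|s\|_2+M^{-1/q}\|s'\|_q:\ r=s+s'\big\},$$

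and let $\Lambda=\sup_{v\in\mathbb S}\|Gv\|_*$. We have $\|r\|_*\le\|r\|_2/\sqrt d$ and $\mathbb E\|\gamma\|_*\le(\mathbb E|Z|^q)^{1/q}$. Chevet's inequality (Fact 4) gives $\mathbb E\Lambda\le C_q$. Since $\Lambda$ is $d^{-1/2}$-Lipschitz in $G$, the Gaussian Poincaré inequality bounds its variance by $1/d$. ∎

**Proof of Lemma 2.**

(1) Use $\mathbb P(|x_i\cdot x_k|>\rho)\le2e^{-d\rho^2/2}$ and a union bound. For large $d$ we have $\rho\le d^{-1/3}$, so $\rho^L\le d^{-4A}\le n^{-4}$.

(2) Write $x_i=G_i/\|G_i\|$ with standard Gaussian $G_i$, and apply Lemma 1 with $q=2L$. With probability tending to one, $\Lambda\lesssim1$ and every $\|G_i\|\ge\sqrt d/2$. For the splitting $Gx=s+s'$ of that lemma,

$$|x\cdot x_i|^j\lesssim d^{-j/2}|s_i|^j+d^{-j/2}|s_i'|^j.$$

The first vector has $\ell_1$ norm at most $\Lambda^j$, because $j\ge2$. The second has $\ell_2$ norm at most $\Lambda^j\sqrt{n/d^j}$, because $2j\le q$. A vector dominated entrywise by a sum of two nonnegative vectors can be split in the same proportions. For $Q_j$, Fact 1 adds the constant vector with entries $d^{-j/2}$, whose norm is $\sqrt{n/d^j}$. Taking $j=L$ gives $\sum_i|x\cdot x_i|^L\lesssim1+nd^{-L/2}\lesssim1$.

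(3) The rows of $\mathbf Y$ have identity second-moment matrix and squared norm exactly $N$. Their one-dimensional marginals have bounded sixth moments by Fact 1. Since $N/n\le C/C_0$, Fact 3 gives the first claim for $J\ge1$ when $C_0$ is large. For $J=0$ the claim is trivial.

For $\mathbf Q_j=\mathbf Y_j\mathbf Y_j^\top/N_j$, add independent rows until there are $\max\{n,2N_j\}$ of them. This can only increase the norm, and Fact 3 gives $\|\mathbf Q_j\|\le C(1+n/d^j)$. Each application fails with probability at most $1/d$. The constants $C$ here do not depend on $C_0$. So for $j>J$,

$$N\|\mathbf Q_j\|\le Cd^J(1+n/d^j)\le Cn(1/C_0+1/d)\le n/2.$$

(4) The off-diagonal entries of $K_>$ are at most $\kappa(1)\rho^L$ in absolute value, which gives the first claim. The second follows from $K\succeq K_>$ and $\kappa_>(1)>0$. The third follows from part (3), since $n<C_0d^j$ for $j>J$. ∎

**Proof of Lemma 3.** Put $c=K^{-1/2}u$, so that $\|c\|\lesssim\|u\|$. The function $z(w)\cdot u=\sum_ic_i\phi(w\cdot x_i)$ has $L^2$ norm $\|u\|$. By hypercontractivity, its projection onto polynomials of degree at most $L$ has $L^6$ norm $\lesssim\|u\|$.

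The remainder is $\sum_ic_i\xi_i$, where $\xi_i=\phi_>(w\cdot x_i)$ and $\phi_>=\phi-\sum_{\ell\le L}a_\ell\mathrm{he}_\ell$. Each fixed moment of $\xi_i$ is bounded. Expand the sixth power of the remainder. The terms in which no index occurs exactly once contribute $\lesssim\|c\|^6$.

Now suppose the index $i$ occurs exactly once in a term. At most five other inputs occur, and their Gram matrix is $\succeq I/2$ by Lemma 2(1). The projection of $x_i$ onto their span therefore has norm at most $\sqrt{10}\,\rho$. Condition on the projection of $w$ onto that span. Fact 2 and Cauchy–Schwarz bound the expected product of the six $\xi$'s by $C\rho^L$ in absolute value. All such terms together contribute

$$\lesssim\rho^L\|c\|_1^6\le\rho^Ln^3\|c\|^6\le\|c\|^6.\qquad∎$$

**Proof of Lemma 4.** Let $\mathcal D_1$ be the class of indicators $1\{w\cdot x\ge b\}$ with $x\in\mathbb B$ and $b\in\mathbb R$. Let $\mathcal D_2$ be the class of functions $\psi_2(w\cdot x)$ with $x\in\mathbb B$. Put $\mathcal D=\mathcal D_1\cup\mathcal D_2$, and let $\mathcal V$ be a $1/2$-net of $\mathbb S$ with at most $5^d$ points.

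Take $\psi_1$ right-continuous, so that $\psi_1(t)=\psi_1(-\infty)+\int1\{t\ge b\}\,d\psi_1(b)$. Let $\pi$ be a finite signed measure with finite first moment. Integration along segments and Fubini's theorem give

$$\operatorname{Lip}_{\mathbb B}\Big(x\mapsto\int\phi(w\cdot x)\,d\pi(w)\Big)\lesssim\max_{v\in\mathcal V}\sup_{\chi\in\mathcal D}\Big|\int\chi(w)(w\cdot v)\,d\pi(w)\Big|.\tag{20}$$

*Bound for $\zeta\cdot\gamma$.* For fixed $v$, the integral in (20) is the Gaussian process $\chi\mapsto\gamma\cdot\mathbb E_w[z(w)\chi(w)(w\cdot v)]$. The coordinates of $z$ are orthonormal. By Bessel's inequality the process has bounded variance, and its increments have standard deviation at most

$$\|(\chi-\chi')(w\cdot v)\|_{L^2}\lesssim\|\chi-\chi'\|_{L^4}\lesssim\|\chi-\chi'\|_{L^2}^{1/2}.$$

The $L^2$ metric entropy of $\mathcal D$ at scale $\delta\le1$ is $\lesssim d\log(C/\delta)$. For $\mathcal D_1$ this is Fact 5. For $\mathcal D_2$ it follows from the Lipschitz dependence on $x$. Dudley's inequality bounds the expected supremum by $C\sqrt d$. By Gaussian concentration, the maximum over $\mathcal V$ adds at most $C\sqrt d$.

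*Bound for $F\gamma$.* Condition on $\gamma$. Put $h_j=z(w_j)\cdot\gamma$, and let $W$ have rows $w_j$. By (20) and symmetrization with independent signs $\xi_j$,

$$\mathbb E_W\operatorname{Lip}_{\mathbb B}(F\gamma)\lesssim\frac1M\,\mathbb E\max_{v\in\mathcal V}\sup_{\chi\in\mathcal D}\Big|\sum_j\xi_jh_j\chi(w_j)(Wv)_j\Big|.\tag{21}$$

Condition also on $W$, and split $Wv=s+s'$ by Lemma 1 with $q=4$. Define

$$\Theta=\Lambda M^{1/4}\Big(\sum_jh_j^4\big(1+\|w_j\|^2/d\big)^2\Big)^{1/4}.$$

By Cauchy–Schwarz, the part $s$ contributes $\lesssim\Lambda\sqrt d\,\|h\|_2\le\sqrt d\,\Theta$ to the sum, for all signs, $v$ and $\chi$.

For the part $s'$, put $c_j=h_js_j'$. Cauchy–Schwarz gives $\sum_jc_j^2(1+\|w_j\|^2/d)\le\Theta^2$. For fixed $v$, Fact 5 then yields

$$\mathbb E_\xi\sup_{\chi\in\mathcal D}\Big|\sum_j\xi_jc_j\chi(w_j)\Big|\lesssim\sqrt d\,\|c\|+\Big(\sum_jc_j^2\|w_j\|^2\Big)^{1/2}\lesssim\sqrt d\,\Theta.$$

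By the bounded differences inequality, this supremum has sub-Gaussian fluctuations of scale $\lesssim\|c\|\le\Theta$. The maximum over $\mathcal V$ therefore adds at most $C\sqrt d\,\Theta$.

Finally, $\mathbb E\Lambda^2\lesssim1$. Lemma 3 and Hölder's inequality give $\mathbb E\,h_j^4(1+\|w_j\|^2/d)^2\lesssim\|\gamma\|^4$. Hence $\mathbb E_W\Theta\lesssim\sqrt M\,\|\gamma\|$, and (21) is $\lesssim\|\gamma\|\sqrt{d/M}$. Averaging over $\gamma$ finishes the proof. ∎

## Appendix E. Technical Lemmas from Prior Works

**Fact 1 (spherical harmonics; Dai and Xu, 2013; Beckner, 1992).** We have $Q_j(1)=1$ and $c_{\ell j}\ge0$. Also $c_{\ell j}=0$ unless $j\le\ell$ and $j\equiv\ell\pmod2$. For the remaining pairs with $\ell\le L$, with constants depending on $L$,

$$N_j\asymp d^j,\qquad c_{\ell j}\asymp d^{-(\ell-j)/2},\qquad|Q_j(t)|\lesssim|t|^j+d^{-j/2}.$$

A spherical harmonic $h$ of degree $j$ satisfies $\mathfrak S(h)^2=j(j+d-2)\|h\|_{L^2}^2$. A polynomial $h$ of degree at most $L$ satisfies $\|h\|_{L^6}\lesssim\|h\|_{L^2}$ on $\mathbb S$. By Bernstein's inequality on great circles, it is $L\|h\|_\infty$-Lipschitz for the geodesic distance. Consequently, $\|h\|_\infty$ is at most twice the maximum of $|h|$ on a geodesic $1/(2L)$-net, which can be chosen with at most $e^{Cd}$ points.

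**Fact 2 (Hermite expansions; Janson, 1997).** Let $w\sim\mathcal N(0,I_d)$. Polynomials in $w$ of degree at most $L$ satisfy $\|h\|_{L^6}\le5^{L/2}\|h\|_{L^2}$. Let $P$ be the orthogonal projection onto a subspace $\mathcal P$.

- If $\chi\in L^2$ depends only on $Pw$, there are symmetric tensors $\chi_\ell\in\mathcal P^{\otimes\ell}$ with $\|\chi_\ell\|_F\le\|\chi\|_{L^2}$ such that $\mathbb E[\mathrm{he}_\ell(w\cdot e)\chi(w)]=\langle\chi_\ell,e^{\otimes\ell}\rangle$ for all $e\in\mathbb S$.
- If $\varphi$ has no Hermite components of degree at most $L$, then $\|\mathbb E[\varphi(w\cdot e)\mid Pw]\|_{L^2}\le\|Pe\|^L\|\varphi\|_{L^2}$ for all $e\in\mathbb S$.

**Fact 3 (Tikhomirov, 2018, Corollary 2).** Let $z\in\mathbb R^k$ satisfy $\mathbb Ezz^\top=I$ and $\mathbb E(z\cdot u)^6\le B$ for all unit vectors $u$. For $M\ge2k$ independent copies, with probability at least $1-1/k$,

$$\Big\|\frac1M\sum_jz_jz_j^\top-I\Big\|\le C_B\Big(\frac1M\max_j\|z_j\|^2+\sqrt{k/M}\Big).$$

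The original statement assumes that $z$ is centered. Multiplying $z$ by an independent sign removes this assumption.

**Fact 4 (Gaussian comparison; Ledoux and Talagrand, 1991).** Let $\|\cdot\|_*$ be a seminorm, and let $\gamma,\gamma'$ be standard Gaussian vectors of the appropriate dimensions.

- For every matrix $M$, $\mathbb E\|M\gamma'\|_*\le\|M\|\,\mathbb E\|\gamma\|_*$.
- The bound $\mathbb E\|v\|_*\le C\,\mathbb E\|\gamma\|_*$ holds if $v$ has independent centered entries in $[-1,1]$. It also holds if $v\in\mathbb R^d$ is uniform on a centered sphere of radius at most $\sqrt d$.
- (Chevet.) If $\|\cdot\|_*\le b\|\cdot\|_2$ and $G$ is a standard Gaussian matrix with $d$ columns, then $\mathbb E\sup_{v\in\mathbb S}\|Gv\|_*\le C(\mathbb E\|\gamma\|_*+b\sqrt d)$.

**Fact 5 (empirical processes; Ledoux and Talagrand, 1991; Vershynin, 2018).** Under every probability measure, indicators of half-spaces in $\mathbb R^d$ have $L^2$ metric entropy at most $Cd\log(2/\delta)$ at scale $\delta\le1$. Dudley's inequality for the measure $\sum_jc_j^2\delta_{w_j}/\|c\|^2$ therefore gives

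$$\mathbb E_\xi\sup_{\chi\in\mathcal D_1}\Big|\sum_j\xi_jc_j\chi(w_j)\Big|\le C\sqrt d\,\|c\|.$$

For a Lipschitz function $\psi:\mathbb R\to\mathbb R$ with constant $L_\psi$, the contraction principle gives

$$\mathbb E_\xi\sup_{x\in\mathbb B}\Big|\sum_j\xi_jc_j\psi(w_j\cdot x)\Big|\le|\psi(0)|\,\|c\|+2L_\psi\Big(\sum_jc_j^2\|w_j\|^2\Big)^{1/2}.$$
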